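# Iterated Data Sharpening for Gaussian Local Linear Fits: Minimax Rates on the Whole Interval and the Number of Steps Required

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated data sharpening lowers the bias of local linear regression at interior points. This paper studies the sharpened curve and its derivatives on the whole interval $[0,1]$, with no boundary correction. We use the Gaussian kernel, designs that follow a positive Hölder continuous density, bandwidths between $n^{-1+\delta}$ and $n^{-\delta}$, and a number of steps $l<n^{\log n}$. Let $\Lambda_n=(\log n)^{4/3}\log\log n$. If $\log l$ exceeds an absolute constant times $\Lambda_n$, then for every Hölder smoothness $s$ a suitable bandwidth gives the minimax rate of integrated squared error for the curve and all its derivatives of order below $s$. If $\log l$ is below a small constant times $\Lambda_n$, no bandwidth in this range gives the minimax rate for the curve or its first derivative when $s>5/2$. In these cases the number of steps required is therefore $\exp\{\Theta(\Lambda_n)\}$. We also obtain the leading term of the integrated variance, uniformly in $l$.

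## 1 Introduction

Data sharpening aims at the accuracy of a high-order method while only ever running a low-order smoother. Choi, Hall and Rousson (2000) introduced it in regression, and Chen, Braun and Shi (2025) showed that iterating it gains two orders of interior bias per step. Chang and Braun (2026) carried the iteration over to derivative estimation. They treat the local linear smoother as a convolution on the real line and obtain a bias of order $h^{2l+2}$ after $l$ steps. They leave the boundary behaviour and a detailed study of the variance open.

The same iteration is known as twicing (Tukey 1977) and as $L_2$ boosting. Bühlmann and Yu (2003) proved minimax rates for boosted smoothing splines. Park, Lee and Ha (2009) proved them for the Nadaraya–Watson smoother at interior points, with a fixed number of steps and a design density of smoothness $s-1$. Cornillon, Hengartner and Matzner-Løber (2008) showed that the long-run behaviour depends on the spectrum of the smoother, and that several common smoothers diverge. Their analysis of kernel smoothers uses the similarity of the Nadaraya–Watson matrix to a symmetric matrix. No such symmetrization is available for the local linear matrix, and Chatla (2022) boosts a symmetric substitute for it.

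These results do not say whether repeated local linear fitting can replace a high-order fit on the whole design interval. We show that it can for the Gaussian kernel, and we determine the order of the logarithm of the number of steps it takes. Derivatives are estimated by differentiating the fitted curve. Under the design, bandwidth and step conditions (A1)–(A3) below, the main result, Theorem 3.13, has two parts.

- If $\log(l+1)\ge C_0(\log n)^{4/3}\log\log n$, a suitable bandwidth gives integrated squared error $O(n^{-2(s-k)/(2s+1)})$ for the $k$th derivative of a function of smoothness $s>k$. There is no logarithmic loss, and one choice of $l$ serves every $s$.
- If $\log(l+1)\le c_1(\log n)^{4/3}\log\log n$, then even for $g(x)=x^2$ the error is at least $n^{-5/6-\epsilon}$ for the curve and $n^{-1/2-\epsilon}$ for its derivative. Here $c_1$ depends on $\epsilon$. In particular, no polynomial number of steps is enough when $s>5/2$.

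The proof writes the local linear fit as a first-order differential operator applied to a Gaussian convolution. An energy estimate shows that the iteration is stable in the Gaussian reproducing kernel Hilbert space. The boundary bias then depends on how well that space approximates the solution of a differential equation, and this question produces the exponent $4/3$.

Several tools are classical. The energy method for first-order operators goes back to Friedrichs (1958), and bounding powers through resolvents to Ritt (1953). Reproducing kernel spaces were used to study early stopping of self-adjoint iterations by Yao, Rosasco and Caponnetto (2007). We also use Hermite's contour formula for interpolation, and the lower bound rests on the non-vanishing of a Stokes multiplier.

## 2 Background

### 2.1 Sharpened Local Linear Fits

Let $Y_i=g(x_i)+\varepsilon_i$ for $i=1,\dots,n$, with $x_i\in[0,1]$. The errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

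The local linear fit of a vector $y$ at $x$ is the value at $x$ of the least squares line with weights $\varphi((x_i-x)/h)$. Let $S$ be the matrix that maps $y$ to its fitted values at the design points, and let $R=I-S$. The sharpened estimator is
$$\hat g_l=\text{the local linear fit of }\sum_{j=0}^lR^jY .$$

We estimate $g^{(k)}$ by $\hat g_l^{(k)}$. If $\hat\beta_l(x)$ is the slope of the local line and $\bar x(x)$ is the weighted mean of the design points, differentiation gives
$$\hat g_l'(x)=\hat\beta_l(x)+\{x-\bar x(x)\}\,\hat\beta_l'(x).$$
In the convolution setting of Chang and Braun (2026), $\bar x(x)=x$, so $\hat g_l'$ is their Gaussian estimator. On a bounded interval the two differ, and our results concern $\hat g_l'$.

Define
$$\mathrm{ISB}_k=\int_0^1\{E\hat g_l^{(k)}-g^{(k)}\}^2dx,\qquad \mathrm{IV}_k=\int_0^1\operatorname{Var}\hat g_l^{(k)}\,dx,\qquad \mathrm{IMSE}_k=\mathrm{ISB}_k+\mathrm{IV}_k .$$
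The Hölder class $\Sigma(s,M)$ consists of the functions whose derivatives up to order $m=\lceil s\rceil-1$ are bounded by $M$, with $|g^{(m)}(x)-g^{(m)}(x')|\le M|x-x'|^{s-m}$. The classical minimax rate for $\mathrm{IMSE}_k$ on this class is $n^{-2(s-k)/(2s+1)}$ (Stone 1982).

### 2.2 Assumptions and Classical Inequalities

Put $N=\log n$. We assume the following throughout.

**(A1)** There are a positive Hölder continuous density $f$ on $[0,1]$, of any exponent, and a constant $C_f$ such that every interval $J\subset[0,1]$ satisfies
$$\Big|\#\{i:x_i\in J\}-n\int_Jf\Big|\le C_f\big(1+\sqrt{n|J|}\big)N .$$

**(A2)** $n^{-1+\delta}\le h\le n^{-\delta}$ for a fixed $\delta>0$.

**(A3)** $\log(l+1)\le N^2$.

Equally spaced designs satisfy (A1). Independent samples from $f$ satisfy it almost surely for large $n$, by Bernstein's inequality and a union bound. For a random design, all expectations are conditional on the design.

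All statements are for sufficiently large $n$. The positive constants $c$ and $C$ may change from line to line. They may depend on $f,C_f,\delta,s,M,\sigma$ and the orders of derivatives, but not on $n,h$ or $l$. The symbol $\eta$ stands for any bound of the form $Cn^{-c}$, so it absorbs powers of $N$.

We use three polynomial inequalities (see Borwein and Erdélyi 1995). A polynomial $P$ of degree at most $d$ satisfies the Markov and Nikolskii inequalities
$$\|P'\|_{L^2(J)}\le Cd^2|J|^{-1}\|P\|_{L^2(J)},\qquad \sup_J|P|\le(d+1)|J|^{-1/2}\|P\|_{L^2(J)}.$$
A trigonometric polynomial of degree $d$ that is bounded by $1$ on $\mathbb R$ is bounded by $e^{d|\operatorname{Im}z|}$ on $\mathbb C$. We also use the expansion (Olver 1974)
$$\{1-\Phi(z)\}/\varphi(z)=z^{-1}+O(|z|^{-3}),\qquad |z|\to\infty,\quad|\arg z|\le\pi/2. \tag{1}$$

## 3 Iterated Data Sharpening on a Bounded Interval

### 3.1 General framework

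We measure distance in units of $h$. Set
$$L=1/h,\qquad t_i=x_i/h,\qquad f_h(t)=f(ht),\qquad \mu=(nh)^{-1}\sum_i\delta_{t_i}.$$
For a vector $y$, write $y\mu=(nh)^{-1}\sum_iy_i\delta_{t_i}$. Define
$$D=\varphi*\mu,\qquad r=D'/D,\qquad v=1+r'.$$

Let $u=\varphi*(y\mu)$. Under weights proportional to $\varphi(t-t_i)$, the $t_i$ have mean $t+r$ and variance $v$. The $y_i$ have mean $u/D$, and the covariance is $(u/D)'$. The local linear fit at $x=ht$ is therefore
$$Tu:=\frac uD-\frac rv\Big(\frac uD\Big)'=au+bu',\qquad a=\frac{1+r^2/v}{D},\quad b=-\frac r{vD}. \tag{2}$$
Put $Bu=\varphi*\{(Tu)\mu\}$ and $p_l(\zeta)=\sum_{j=0}^l(1-\zeta)^j$. Since $\varphi*\{(Sy)\mu\}=B\{\varphi*(y\mu)\}$, we have the exact identity
$$\hat g_l(h\,\cdot)=T\,p_l(B)\{\varphi*(Y\mu)\}. \tag{3}$$

We regard $B$ as an operator on the complex Hilbert space $H$ with reproducing kernel $\varphi(t-t')$ and inner product $\langle\cdot,\cdot\rangle$. Its elements are entire functions. With $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$, Plancherel's theorem gives
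$$\|u\|_H^2=\frac1{2\pi}\int|\hat u(\xi)|^2e^{\xi^2/2}d\xi=\sqrt{\frac2\pi}\iint|u(t+iy)|^2e^{-2y^2}dt\,dy. \tag{4}$$
By the Cauchy–Schwarz inequality, $|u(t+iy)|\le e^{y^2}\|u\|_H$.

An unmarked norm $\|\cdot\|$ is that of $L^2(0,L)$. For $u,\nu\in H$ and a complex measure $\rho$ on $[0,L]$, we also use
$$\|u\|_+=\|u\|+e^{-N^3}\|u\|_H,\qquad \|\nu\|_-=\sup_{u\ne0}\frac{|\langle\nu,u\rangle|}{\|u\|_+},\qquad |\rho|_2^2=\sum_{j\in\mathbb Z}|\rho|\big([j,j+1)\big)^2 .$$

Three preliminary lemmas are needed. Each statement about $[0,L/2]$ has a counterpart on $[L/2,L]$, obtained by the reflection $t\mapsto L-t$.

**Lemma 3.1.** *For $F\in C^1[0,L]$,*
$$\Big|\int F\,d\mu-\int_0^LFf_h\,dt\Big|\le\eta\int_0^L(|F|+|F'|)\,dt .$$
*For fixed $j\ge0$, $t\in[0,L/2]$ and complex $z$ with $|z-t|^2\le N/\log N$,*
$$D^{(j)}(z)=f_h(t)\{\Phi^{(j)}(z)+O(\eta)\}.$$

*Proof.* Cut $[0,L]$ into intervals of length between $1/2$ and $1$. On each of them, the distribution function of $\mu-f_h\,dt$ is $O(N/\sqrt{nh})=O(\eta)$. Integration by parts gives the first claim.

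Apply that claim to $F(t')=\varphi^{(j)}(z-t')$, and use $|f_h(t')-f_h(t)|\le\eta(1+|t'-t|)$. It follows that $D^{(j)}(z)$ differs from $f_h(t)\{\Phi^{(j)}(z)-\Phi^{(j)}(z-L)\}$ by at most $\eta N^Ce^{N/\log N}=O(\eta)$. The term $\Phi^{(j)}(z-L)$ is also $O(\eta)$. ∎

Let $r_0,v_0,a_0,b_0$ be the functions obtained from $r,v,a,b$ when $D$ is replaced by $\Phi$. Put
$$w=-b_0>0,\qquad q=a_0+w'/2 .$$

**Lemma 3.2.** *We have $w(0)<4.4$, and on $[0,\infty)$,*
$$v_0\ge0.36,\qquad (r_0/v_0)'<0,\qquad w'\le-2w,\qquad 0.28/\Phi\le q\le1 .$$

The proof is in Appendix A.1. By Lemmas 3.1 and 3.2, the functions $a$, $b$ and each of their derivatives are bounded on $[0,L]$. Moreover,
$$f_ha^{(j)}=a_0^{(j)}+O(\eta),\qquad f_hb^{(j)}=-w^{(j)}+O(\eta)\qquad\text{on }[0,L/2]. \tag{5}$$

**Lemma 3.3.** *For fixed $j$ and all $u\in H$, $\|u^{(j)}\|\le N^C\|u\|_+$.*

*Proof.* Let $d=\lceil N^3\rceil$. By (4), $\|u^{(d)}\|_{L^2(\mathbb R)}\le d^{d/2}\|u\|_H$. On each interval $J$ of the partition used above, let $P$ be the Taylor polynomial of $u$ of degree $d-1$ at the left endpoint. For $i\le j$,
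$$\sup_J|(u-P)^{(i)}|\le\|u^{(d)}\|_{L^2(J)}/(d-j-1)! .$$
Apply Markov's inequality $j$ times to $P$, and sum the squares over $J$. Since $d^{d/2}/(d-j-1)!\le e^{-d}$, we get $\|u^{(j)}\|\le Cd^{2j}(\|u\|+e^{-d}\|u\|_H)$. ∎

The reproducing property and Lemmas 3.1 and 3.3 now give
$$\langle Bu_1,u_2\rangle=\int(Tu_1)\bar u_2\,d\mu=\int_0^Lf_h\,(Tu_1)\bar u_2\,dt+O(\eta\|u_1\|_+\|u_2\|_+). \tag{6}$$
The Sobolev inequality on unit intervals gives $|\int\bar u\,d\rho|\le C|\rho|_2(\|u\|+\|u'\|)$. Together with Lemma 3.3, this yields
$$\|\varphi*\rho\|_H\le C|\rho|_2,\qquad \|\varphi*\rho\|_-\le N^C|\rho|_2,\qquad \|(Tu)^{(k)}\|\le N^C\|u\|_+ . \tag{7}$$

### 3.2 Stability of the iteration

The operator $B$ is not self-adjoint. The next result shows that the numerical range of $I-B$ nevertheless lies in the unit disc, up to a negligible error.

**Proposition 3.4.** *If $\|u\|_H=1$, then $|\langle(I-B)u,u\rangle|\le1-c\|u\|^2+e^{-N^3}$.*

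*Proof.* To treat both endpoints together, put
$$\mathbf u(t)=(u(t),u(L-t))\in\mathbb C^2,\qquad \chi=\operatorname{Im}(\mathbf u'\cdot\bar{\mathbf u}).$$
By (5) and (6), $\langle Bu,u\rangle$ equals $\int_0^{L/2}(a_0\mathbf u-w\mathbf u')\cdot\bar{\mathbf u}$ up to $O(\eta\|u\|_+^2)$. Integrate the real part by parts, and use $w=O(\eta)$ beyond $L/4$. This gives
$$\langle Bu,u\rangle=I_1-iI_2+O(\eta\|u\|_+^2),$$
where
$$I_1=\frac{w(0)}2|\mathbf u(0)|^2+\int_0^{L/2}q|\mathbf u|^2,\qquad I_2=\int_0^{L/4}w\chi .$$

By (4), the functionals $u(t)$, $u'(t)$ and $(u+u'')(t)/\sqrt2$ are orthogonal, and each has squared norm $\varphi(0)<0.4$. For $t\le L/4$, their inner products with the same functionals at $L-t$ are $O(\eta)$. Hence
$$|\mathbf u|^2+|\mathbf u'|^2+\tfrac12|\mathbf u+\mathbf u''|^2\le0.4\qquad\text{on }[0,L/4]. \tag{8}$$
In particular $|\chi|\le0.2$ there. Since $\|u\|\le1$ and $w(t)\le4.4e^{-2t}$, Lemma 3.2 gives
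$$0.28\|u\|^2\le I_1\le1.88,\qquad |I_2|\le0.44. \tag{9}$$

A second bound on $I_2$ is needed when $I_1$ is small. Let $W(t)=\int_t^{L/4}w$, so that $W\le w/2$. Then
$$I_2=W(0)\chi(0)+\int_0^{L/4}W\chi',\qquad \chi'=\operatorname{Im}\{(\mathbf u+\mathbf u'')\cdot\bar{\mathbf u}\}.$$
Add the two expressions for $I_2$, and use (8) and $w^2+2W^2\le1.5w^2$. We obtain
$$2|I_2|\le\sqrt{0.4}\,\Big\{\frac{w(0)}2|\mathbf u(0)|+\sqrt{1.5}\int_0^{L/4}w|\mathbf u|\Big\}.$$
Since $\Phi(t)\le0.5+0.4t$ for $t\ge0$,
$$\int_0^\infty\frac{w^2}q\le\frac{4.4^2}{0.28}\int_0^\infty e^{-4t}(0.5+0.4t)\,dt<10.4 .$$
The Cauchy–Schwarz inequality now gives
$$I_2^2\le0.1\,(2.2+1.5\times10.4)\,I_1=1.78\,I_1.$$

If $I_1\le0.2$, this implies $I_1^2+I_2^2\le1.98I_1$. If $0.2\le I_1\le1.88$, then (9) gives $I_1+I_2^2/I_1\le I_1+0.1936/I_1$. The last expression is convex in $I_1$ and is below $1.99$ at both ends of the range. In either case,
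$$|1-I_1+iI_2|^2\le1-0.01I_1.$$
The lower bound on $I_1$ in (9) absorbs the part $O(\eta\|u\|^2)$ of the error term, and the remaining part is at most $e^{-N^3}$. ∎

Let $\mathcal C$ be the circle $|1-\zeta|=1+1/(l+1)$.

**Lemma 3.5.** *The spectrum of $B$ lies inside $\mathcal C$, and $\|(\zeta-B)^{-1}\nu\|_+\le C\|\nu\|_-$ for $\zeta\in\mathcal C$. For $0\le j\le l$,*
$$\|(I-B)^j\nu\|_H\le N^C\|\nu\|_H,\qquad \|(I-B)^{l+1}\nu\|_+\le\frac{N^C\|\nu\|_H}{\sqrt{l+1}},\qquad \|p_l(B)\nu\|_+\le N^C\|\nu\|_- .$$

*Proof.* Let $\zeta$ be on or outside $\mathcal C$. Proposition 3.4 and (A3) give
$$|\langle(\zeta-B)u,u\rangle|\ge c\|u\|_+^2 .$$
By (6) and (7), $|\langle Bu,u\rangle|\le N^C\|u\|_+^2$. The triangle inequality therefore also gives
$$|\zeta|\,\|u\|_H^2\le N^C|\langle(\zeta-B)u,u\rangle| .$$
So $\zeta-B$ is injective, and it is invertible because $B$ has finite rank. Taking $u=(\zeta-B)^{-1}\nu$ in the two inequalities yields
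$$\|u\|_+\le C\|\nu\|_-,\qquad \|u\|_H\le N^C|\zeta|^{-1}\|\nu\|_H,\qquad \|u\|_+\le N^C|\zeta|^{-1/2}\|\nu\|_H .$$

On $\mathcal C$ we have $|1-\zeta|^{l+1}\le e$ and $|p_l(\zeta)|\le4/|\zeta|$. Also
$$\oint_{\mathcal C}|\zeta|^{-1}|d\zeta|\le CN^2,\qquad \oint_{\mathcal C}|\zeta|^{-3/2}|d\zeta|\le C\sqrt{l+1}.$$
Cauchy's formula gives the bounds for $(I-B)^j$ and $p_l(B)$. For the remaining bound, use
$$(I-B)^{l+1}=-\frac1{2\pi i(l+2)}\oint_{\mathcal C}(1-\zeta)^{l+2}(\zeta-B)^{-2}d\zeta$$
together with $\|(\zeta-B)^{-2}\nu\|_+\le N^C|\zeta|^{-3/2}\|\nu\|_H$. ∎

### 3.3 Implications for the variance

Let $K_l$ be the kernel with $\hat K_l(\xi)=1-(1-e^{-\xi^2/2})^{l+1}$. It is the equivalent kernel of the iteration on the real line. Fix $k\ge0$ and write
$$\mathcal A\rho=\{Tp_l(B)(\varphi*\rho)\}^{(k)},\qquad J_0=[\sqrt L,\,L-\sqrt L].$$

**Lemma 3.6.** *Every measure $\rho$ on $[0,L]$ satisfies $\|\mathcal A\rho\|\le N^C|\rho|_2$. If $\rho$ is supported in $J_0$, then*
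$$\big\|\mathcal A\rho-(K_l^{(k)}*\rho)/f_h\big\|\le\eta|\rho|_2 .$$
*In addition, $|K_l^{(j)}(t)|\le N^Ce^{-|t|/N^2}$ for fixed $j$.*

*Proof.* The first claim follows from (7) and Lemma 3.5.

For $\zeta\in\mathcal C$, define $E_\zeta$ by $\hat E_\zeta(\xi)=e^{-\xi^2/2}/(\zeta-e^{-\xi^2/2})$. Take $|\operatorname{Im}\xi|\le N^{-2}$ and put $m=e^{-(\operatorname{Re}\xi)^2/2}$. Then $|\zeta-m|\ge m+1/(l+1)$. There are two cases.

- If $|\operatorname{Re}\xi|\le2N$, then $e^{-\xi^2/2}=m\{1+O(1/N)\}$, so $|\hat E_\zeta|\le2$.
- If $|\operatorname{Re}\xi|>2N$, then $m\le e^{-2N^2}$ while $|\zeta|\ge e^{-N^2}$, so $|\hat E_\zeta|\le4e^{N^2}m$.

Shifting the contour in the inverse Fourier transform gives $|E_\zeta^{(j)}(t)|\le N^Ce^{-|t|/N^2}$. The same bound follows for $K_l=(2\pi i)^{-1}\oint_{\mathcal C}p_l(\zeta)E_\zeta\,d\zeta$.

Let $B_0u=\varphi*u$, so that $\langle B_0u_1,u_2\rangle=\int_{\mathbb R}u_1\bar u_2$. For $\rho$ supported in $J_0$, put
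$$u_\zeta=(\zeta-B_0)^{-1}(\varphi*\rho)=E_\zeta*\rho .$$
Young's inequality and the bound $\|u_\zeta\|_H\le C(l+1)|\rho|_2$ give $\|u_\zeta\|_+\le N^C|\rho|_2$.

Let $J_1=[\sqrt L/2,\,L-\sqrt L/2]$. On $\mathbb R\setminus J_1$, the function $u_\zeta$ and each of its derivatives have $L^2$ norm at most $e^{-n^c}|\rho|_2$. On $J_1$, (5) shows that $f_ha=1+O(\eta)$, and that $b$ and the derivatives of $a$ and $b$ are $O(\eta)$. Hence, by (6),
$$|\langle(B-B_0)u_\zeta,u\rangle|\le\eta|\rho|_2\|u\|_++e^{-n^c}|\rho|_2\|u\|_H\le\eta|\rho|_2\|u\|_+ .$$

Now use the resolvent identity
$$(\zeta-B)^{-1}(\varphi*\rho)-u_\zeta=(\zeta-B)^{-1}(B-B_0)u_\zeta .$$
Integrating it against $p_l(\zeta)$ and applying Lemma 3.5 gives $\|p_l(B)(\varphi*\rho)-K_l*\rho\|_+\le\eta|\rho|_2$. By (7), $\mathcal A\rho$ is within $\eta|\rho|_2$ of $\{T(K_l*\rho)\}^{(k)}$. The same estimates on and off $J_1$ show that this function is within $\eta|\rho|_2$ of $(K_l^{(k)}*\rho)/f_h$. ∎

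**Theorem 3.7.** *Under (A1)–(A3), for fixed $k\ge0$ and uniformly in $h$ and $l$,*
$$\mathrm{IV}_k=\{1+o(1)\}\,\frac{\sigma^2V_{l,k}}{nh^{2k+1}}\int_0^1\frac{dx}{f(x)},\qquad V_{l,k}=\frac1{2\pi}\int\xi^{2k}\hat K_l(\xi)^2d\xi .$$
*Here $V_{l,k}\ge V_{0,k}>0$, and $V_{l,k}\sim(2\log l)^{k+1/2}/\{\pi(2k+1)\}$ as $l\to\infty$.*

*Proof.* The function $\hat K_l$ increases with $l$. With $\omega^2=2\log(l+1)$, it satisfies
$$1-\exp\{-e^{(\omega^2-\xi^2)/2}\}\le\hat K_l(\xi)\le\min\{1,e^{(\omega^2-\xi^2)/2}\}. \tag{10}$$
These facts give the claims about $V_{l,k}$.

By (3),
$$\mathrm{IV}_k=\frac{\sigma^2}{nh^{2k+1}}\cdot\frac1n\sum_i\|\mathcal A\delta_{t_i}\|^2 .$$
A fraction $O(\eta)$ of the $t_i$ lie outside $J_0$, and each of their terms is at most $N^C$. For the other points, Lemma 3.6 gives $\|\mathcal A\delta_{t_i}\|^2=V_{l,k}/f(x_i)^2+O(\eta)$. Finally, $n^{-1}\sum_if(x_i)^{-2}\to\int_0^1f^{-1}$ by (A1). ∎

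### 3.4 An upper bound for the bias

Write
$$\tau(\omega)=\omega^{3/2}(\log\omega)^{-3/4}.$$
We first solve $Tu=g_0$ approximately while controlling $\|u\|_H$.

**Proposition 3.8.** *There is an absolute constant $c_0>0$ with the following property. Fix $k$, and let $N^{2/3}\le\omega\le2N$. If $g_0$ is entire and $|g_0(z)|\le e^{\omega|\operatorname{Im}z|/20}$, then some $u_*\in H$ satisfies*
$$\|u_*\|_H\le e^{\omega^2/8},\qquad \max_{j\le k}\sup_{[0,L]}|(Tu_*-g_0)^{(j)}|\le e^{-c_0\tau(\omega)}.$$

*Proof.* Put
$$t_0=3\sqrt{\log\omega},\qquad \epsilon_0=t_0^{-3/2}/10,\qquad y_0=\epsilon_0\sqrt\omega.$$
Then $\omega y_0$ is an absolute constant times $\tau(\omega)$. Consider
$$\Omega=\{z:\ |\operatorname{Im}z|\le y_0,\ \ |\operatorname{Im}\sqrt z|\le\epsilon_0,\ \ |\operatorname{Im}\sqrt{L-z}|\le\epsilon_0\}.$$
This is the intersection of a strip with two parabolic regions, so it is convex. It contains every point within $2/\omega$ of $[0,L]$. Its points satisfy
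$$\operatorname{Re}z\ge-\epsilon_0^2,\qquad |\operatorname{Im}z|\le2\epsilon_0(\operatorname{Re}z+\epsilon_0^2)^{1/2}.$$
Since $y_0^2=o(N/\log N)$, Lemma 3.1 or its reflection applies within distance $2$ of $\Omega$.

*Step 1: a complex flow.* Let $\gamma=r/v$. Let $\theta_\lambda(z)$ solve $\partial_\lambda\theta_\lambda=\gamma(\theta_\lambda)$ with $\theta_0(z)=z$. We claim that for $z\in\Omega$ the flow exists for $0\le\lambda\le\omega^2$, and that $|\operatorname{Im}\theta_\lambda(z)|\le y_0+1$. By reflection, assume $\operatorname{Re}z\le L/2$.

In the sector $|\operatorname{Im}z|\le\operatorname{Re}z/4$, the functions $1-\Phi$, $\varphi$ and $\varphi'$ are $O(e^{-0.4(\operatorname{Re}z)^2})$. Consider the points of this sector that lie within distance $2$ of $\Omega$ and have real part in $[t_0-1,L/2+1]$. By Lemma 3.1, $\gamma$ is analytic there and $|\gamma|\le\omega^{-3}$. If $\operatorname{Re}z\ge t_0$, the unit disc about $z$ consists of such points. The flow then moves $z$ by at most $1/\omega$.

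If $\operatorname{Re}z<t_0$, then $|\operatorname{Im}z|\le0.3/t_0$. Consider the rectangle
$$-1/t_0\le t\le t_0+1,\qquad |y|\le1/t_0$$
in the variable $t+iy$. On it, $\Phi$ and $v_0$ are bounded away from zero. So $\gamma$ and $\gamma'$ are within $O(\eta)$ of $\gamma_0=r_0/v_0$ and $\gamma_0'$.

We have $\operatorname{Re}\gamma_0'<0$ on the rectangle. For large $t$, this holds because $\gamma_0'(z)=-z\varphi(z)\{1+o(1)\}$ and $|\arg\varphi(z)|=|ty|\le1.1$. For bounded $t$, it follows from Lemma 3.2 and continuity.

Since $\operatorname{Im}\gamma(t+iy)=\int_0^y\operatorname{Re}\gamma'(t+iy')\,dy'$, the imaginary part of the flow grows by a factor of at most $e^{\eta\omega^2}\le2$. So the flow cannot leave through the top or bottom. It cannot leave through the left side, where $\operatorname{Re}\gamma>0$. It cannot cross $t_0\le t\le t_0+1$ in time $\omega^2$, because its speed there is at most $\omega^{-3}$. This proves the claim.

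*Step 2: an analytic approximate solution.* On a neighbourhood of $\Omega$, define the analytic function
$$U(z)=D(z)\int_0^{\omega^2}e^{-\lambda}g_0(\theta_\lambda(z))\,d\lambda .$$
The flow satisfies $\gamma(z)\,\partial_z\{g_0(\theta_\lambda(z))\}=\partial_\lambda\{g_0(\theta_\lambda(z))\}$. Hence (2) and integration by parts give
$$TU=g_0-e^{-\omega^2}g_0\circ\theta_{\omega^2}.$$
By Cauchy's estimates, the first $k$ derivatives of $TU-g_0$, and the function itself, are at most $e^{-\omega^2/2}$ on $[0,L]$. Also $|D|\le Ce^{y_0^2/2}$ on $\Omega$, and $y_0^2\le\omega$. Therefore
$$\sup_\Omega|U|\le\exp(\omega y_0/20+C\omega). \tag{11}$$

*Step 3: approximation in $H$.* Define the entire function
$$Q(z)=\cos\Big(\frac\omega{10}\sqrt{z(z+2\omega)}\Big).$$
One value of the square root is within $\omega$ of $z+\omega$, so
$$|Q(t+iy)|\le\exp\{\omega(|y|+\omega)/10\}. \tag{12}$$
If $z$ is within $1/\omega$ of some $t\ge0$, one value of the root is within $O(1)$ of the real number $\sqrt{t(t+2\omega)}$. For such $z$, $|Q(z)|\le e^{C\omega}$.

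For $\zeta\in\Omega$ with $\operatorname{Im}\zeta\ge0$, principal square roots satisfy
$$\operatorname{Im}\big(\sqrt\zeta\sqrt{\zeta+2\omega}\big)=\operatorname{Im}\sqrt\zeta\,\operatorname{Re}\sqrt{\zeta+2\omega}+\operatorname{Re}\sqrt\zeta\,\operatorname{Im}\sqrt{\zeta+2\omega}\ge\max\{\sqrt\omega\,\operatorname{Im}\sqrt\zeta,\ \operatorname{Im}\zeta\}.$$
The bound by $\operatorname{Im}\zeta$ is the arithmetic–geometric mean inequality. The lower half-plane follows by conjugation. At each $\zeta\in\partial\Omega$, one of the three constraints defining $\Omega$ is an equality. We can therefore choose $Q_\zeta$ to be $Q$ or $Q(L-\cdot)$, piecewise along $\partial\Omega$, so that
$$|Q_\zeta(\zeta)|\ge\sinh(\omega y_0/10). \tag{13}$$
Set
$$u_*(z)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{U(\zeta)}{\zeta-z}\Big\{1-\frac{Q_\zeta(z)}{Q_\zeta(\zeta)}\Big\}e^{-(z-\zeta)^2/2}d\zeta .$$

The integrand is entire in $z=t+iy$. By (12), and the maximum principle when $|z-\zeta|<1$, its modulus is at most
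$$C|U(\zeta)|\exp\Big\{\frac{\omega(|y|+\omega+2)}{10}+\frac{(|y|+y_0)^2}2-\frac{(t-\operatorname{Re}\zeta)^2}2\Big\}.$$
The contour has length $O(L)=e^{o(\omega^2)}$. So (4) and (11) give
$$\|u_*\|_H\le\exp\{\omega^2/10+\omega^2/200+o(\omega^2)\}\le e^{\omega^2/8}.$$

For $z$ within $1/\omega$ of $[0,L]$, Cauchy's formula gives
$$U(z)-u_*(z)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{U(\zeta)\,Q_\zeta(z)}{(\zeta-z)\,Q_\zeta(\zeta)}\,e^{-(z-\zeta)^2/2}d\zeta .$$
Here $|\zeta-z|\ge1/\omega$ and $|Q_\zeta(z)|\le e^{C\omega}$. The part of $\partial\Omega$ above and below any unit interval has length $O(y_0)$, so the modulus of the Gaussian factor has integral at most $e^{C\omega}$. By (11) and (13),
$$|U(z)-u_*(z)|\le\exp(-\omega y_0/20+C\omega).$$
Cauchy's estimates extend this bound to $k+1$ derivatives on $[0,L]$. Since $\omega=o(\tau(\omega))$, the result follows from Step 2. ∎

**Theorem 3.9.** *Assume (A1)–(A3) and $\log(l+1)\ge N^{4/3}$. Put $\omega=\sqrt{2\log(l+1)}$. For every integer $0\le k<s$,*
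$$\sup_{g\in\Sigma(s,M)}\mathrm{ISB}_k\le C(\omega/h)^{2k}\big\{(h/\omega)^{2s}+e^{-2c_0\tau(\omega)}\big\}.$$

*Proof.* Extend $g$ to $\mathbb R$ with Hölder norm at most $C$, and put $g_h(t)=g(ht)$. Fix a Schwartz function $\psi$ such that $\hat\psi$ equals $1$ near $0$ and is supported in $[-1/40,1/40]$. Let $g_0=g_h*\{\omega\psi(\omega\,\cdot)\}$. Then $|g_0(z)|\le Ce^{\omega|\operatorname{Im}z|/20}$. Taylor's formula gives $|(g_h-g_0)^{(j)}|\le C\omega^j(h/\omega)^s$ on $\mathbb R$ for $j\le k$.

Take $u_*$ from Proposition 3.8, after scaling by a constant, and let $\Delta=g_h-Tu_*$. On $[0,L]$, for $j\le k$,
$$|\Delta^{(j)}|\le C\omega^j\Delta_0,\qquad \Delta_0:=(h/\omega)^s+e^{-c_0\tau(\omega)} .$$
Since $\varphi*(g_h\mu)=Bu_*+\varphi*(\Delta\mu)$, identity (3) gives
$$\{E\hat g_l(h\,\cdot)-g_h\}^{(k)}=-\Delta^{(k)}-\{T(I-B)^{l+1}u_*\}^{(k)}+\mathcal A(\Delta\mu). \tag{14}$$

We show that each term on the right has norm at most $C\sqrt L\,\omega^k\Delta_0$. This is immediate for the first term. By (7) and Lemma 3.5, the second has norm at most $N^Ce^{-\omega^2/4}e^{\omega^2/8}$, which is smaller.

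For the third term, let $\rho$ be the restriction of $\Delta\mu$ to $J_0$. Then $|\rho|_2\le C\sqrt L\,\Delta_0$ and $|\Delta\mu-\rho|_2\le CL^{1/4}\Delta_0$. By Lemma 3.6, it suffices to bound $\|K_l^{(k)}*\rho\|$.

Let $F=K_l^{(k)}*F_0$, where $\|F_0\|_{L^2(\mathbb R)}=1$. By (10), $\|F\|\le C\omega^k$ and $\|F'\|\le C\omega^{k+1}$. Lemma 3.1 then gives $\int|F|^2d\mu\le C\omega^{2k}$. Hence $|\int F\,d\rho|\le C\sqrt L\,\omega^k\Delta_0$, and duality gives the required bound.

Finally, $\mathrm{ISB}_k$ is $h^{1-2k}$ times the squared norm of (14). ∎

### 3.5 A lower bound for the bias

We now show that the order $\tau(\omega)$ is also an obstruction, even for a quadratic. We test the equation $Tu=z^2$ against a solution of the adjoint equation along a complex path. Define
$$\Psi_0(z)=\exp\Big(-\int_0^z\frac\Phi\varphi\Big),\qquad \Pi=\{\lambda:\operatorname{Re}\lambda\ge0,\ 0\le\operatorname{Im}\lambda\le2\pi\}.$$

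**Lemma 3.10.** *There is an analytic map $z(\lambda)$ on $\Pi$, not depending on $n$, with the following properties.*

1. *$1/\varphi(z)=ze^\lambda$, $\ \operatorname{Re}z\asymp(1+\operatorname{Re}\lambda)^{1/2}$, $\ 0<\operatorname{Re}z\operatorname{Im}z\le C$ and $|dz/d\lambda|\le C$.*
2. *$\Psi_0(z)=c_*z\exp\{-e^\lambda(1+\epsilon(\lambda))\}$, where $c_*\ne0$ is constant and $|\epsilon(\lambda)|\le1/2$.*
3. *The integral $\int_{z(\partial\Pi)}\Psi_0\,dz$ converges absolutely and is not zero.*

The proof is in Appendix A.2.

**Proposition 3.11.** *Fix $A>0$ and let $\sqrt N\le\omega\le2N$. If $\|u\|_H\le e^{A\omega^2}$, then for $k=0,1$,*
$$\|(Tu-t^2)^{(k)}\|_{L^2(0,\omega)}\ge e^{-C\tau(\omega)},$$
*where $C$ may depend on $A$.*

*Proof.* We have $TD=1$ and $\|D\|_H\le L\le e^{\omega^2}$. For $k=1$, we may therefore subtract a multiple of $D$ from $u$ so that $(Tu)(0)=0$, at the cost of increasing $A$. Then $\|Tu-t^2\|_{L^2(0,\omega)}\le\omega\|(Tu-t^2)'\|_{L^2(0,\omega)}$. So it suffices to treat $k=0$.

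Put $\Delta_1=\|Tu-t^2\|_{L^2(0,\omega)}$, and define the entire function
$$F=D^2v\,(Tu-z^2)=(D+D'')u-D'u'-(D^2+DD''-D'^2)z^2 .$$
Let $\Gamma$ be the image under $z(\lambda)$ of the polygonal path through
$$3\log\omega,\qquad \log\omega,\qquad \log\omega+2\pi i,\qquad 3\log\omega+2\pi i .$$

*Step 1: an upper bound for $F$ on $\Gamma$.* We have $|F|\le e^{C\omega^2}$ for $|z|\le3\omega$. So the Taylor polynomial $P$ of $F$ of a suitable degree $d\le C\omega^2$ satisfies $|F-P|\le e^{-\omega^2}$ for $|z|\le\omega$. Since $D^2v$ is bounded on $[0,\omega]$, Nikolskii's inequality gives
$$\sup_{[0,\omega]}|P|\le C\omega^2(\Delta_1+e^{-\omega^2}).$$

On $\Gamma$, Lemma 3.10 gives $|z|\le C\sqrt{\log\omega}$ and $|\operatorname{Im}\sqrt z|\le C(\log\omega)^{-3/4}$. Thus $z=\omega\sin^2\vartheta$ with $|\operatorname{Im}\vartheta|\le C\omega^{-1/2}(\log\omega)^{-3/4}$. The function $P(\omega\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $2d$. It follows that
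$$\max_\Gamma|F|\le(\Delta_1+e^{-\omega^2})\,e^{C\tau(\omega)}. \tag{15}$$

*Step 2: a lower bound for $F$ on $\Gamma$.* Let $\Pi'$ be the part of $\Pi$ with $\operatorname{Re}\lambda\le3\log\omega$. On $z(\Pi')$, we have $|1/\varphi|\le N^C$, and $\Phi$ is bounded. Lemma 3.1 with $t=0$ shows that $D'\ne0$ and $D/D'=\Phi/\varphi+O(\eta)$ there.

Define $\Psi$, as an analytic function of $\lambda\in\Pi'$, by
$$d\Psi/dz=-(D/D')\Psi,\qquad \Psi=\Psi_0\ \text{at }\lambda=0.$$
Then $\Psi=\Psi_0\{1+O(\eta)\}$. Direct differentiation gives
$$\frac{\Psi F}{D'^2}=\frac d{dz}\Big\{\Psi\Big(\frac{z^2D-u}{D'}+2z\Big)\Big\}-2\Psi. \tag{16}$$

Integrate (16) along $\Gamma$. At both ends, $|\Psi|\le N^Ce^{-\omega^3/2}$, while the factor multiplying $\Psi$ inside the braces is at most $e^{C\omega^2}$. So the end terms tend to zero.

By Cauchy's theorem, $\int_\Gamma\Psi\,dz$ equals the integral over the image of $\partial\Pi\cap\Pi'$. By Lemma 3.10, this converges to a non-zero constant. On all of $\Gamma$, the same lemma gives $|\Psi/D'^2|\le N^Ce^{2\omega}$. Since $N\le\omega^2$, we conclude that
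$$\max_\Gamma|F|\ge e^{-3\omega}.$$
Comparing this with (15), and using $\omega=o(\tau(\omega))$ and $\tau(\omega)=o(\omega^2)$, proves the result. ∎

The next theorem allows arbitrary sharpening coefficients, as in the general scheme of Chang and Braun (2026).

**Theorem 3.12.** *Assume (A1)–(A3), and let $g(x)=x^2$. Consider the local linear fit of $\sum_{j=0}^l\alpha_jR^jY$, where the non-random coefficients satisfy $\Lambda:=\log(n+\sum_j|\alpha_j|)\le2N^2$. For $k=0,1$, this fit has*
$$\mathrm{ISB}_k\ge h^{5-2k}\exp\{-C(\Lambda/\log\Lambda)^{3/4}\}.$$

*Proof.* The mean of the fit at $x=ht$ is $h^2(Tu)(t)$, where
$$u=\sum_j\alpha_j(I-B)^j\{\varphi*(t^2\mu)\}.$$
By Lemma 3.5, $\|u\|_H\le N^CL^3\sum_j|\alpha_j|\le e^{5\Lambda}$. Also $\mathrm{ISB}_k=h^{5-2k}\|(Tu-t^2)^{(k)}\|^2$. Apply Proposition 3.11 with $\omega=\sqrt\Lambda$. ∎

### 3.6 The number of sharpening steps

The variance formula and the two bias bounds combine to give the main result.

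**Theorem 3.13.** *Assume (A1), and let $\Lambda_n=(\log n)^{4/3}\log\log n$.*

**(a)** *There is an absolute constant $C_0$ with the following property. Let $s>0$, and suppose that*
$$C_0\Lambda_n\le\log(l+1)\le(\log n)^2,\qquad h=\sqrt{2\log(l+1)}\;n^{-1/(2s+1)}.$$
*Then for every integer $0\le k<s$ and all large $n$,*
$$\sup_{g\in\Sigma(s,M)}E\int_0^1\{\hat g_l^{(k)}(x)-g^{(k)}(x)\}^2dx\le Cn^{-2(s-k)/(2s+1)}.$$

**(b)** *For every $\epsilon>0$ and $\delta>0$, there is $c_1>0$ with the following property. Let $g$ be a fixed non-zero multiple of $x^2$, and let $k\in\{0,1\}$. For all large $n$, all $l$ with $\log(l+1)\le c_1\Lambda_n$, and all $h\in[n^{-1+\delta},n^{-\delta}]$,*
$$E\int_0^1\{\hat g_l^{(k)}(x)-g^{(k)}(x)\}^2dx\ge n^{-(5-2k)/6-\epsilon}.$$

*Consequently, for $s>5/2$ and $k\in\{0,1\}$, the number of steps needed to attain the minimax rate on $\Sigma(s,M)$ with a bandwidth satisfying (A2) is $\exp\{\Theta(\Lambda_n)\}$. Here $\delta$ is any fixed number small enough to admit the bandwidth in (a).*

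*Proof.* (a) The bandwidth satisfies (A2) for small $\delta$. Let $\omega=\sqrt{2\log(l+1)}$. Since $\omega^2\ge2C_0N^{4/3}\log N$ and $\log\omega\le2\log N$, we have $\tau(\omega)\ge C_0^{3/4}N$. Choose $C_0=(2c_0)^{-4/3}$. Then
$$e^{-2c_0\tau(\omega)}\le n^{-1}\le(h/\omega)^{2s}.$$
Theorems 3.7 and 3.9 now give
$$\mathrm{IMSE}_k\le C(h/\omega)^{2(s-k)}+Cn^{-1}(\omega/h)^{2k+1}.$$
Both terms have the stated order.

(b) Apply Theorem 3.12 with all $\alpha_j=1$. For large $n$, $N\le\Lambda\le2c_1\Lambda_n$. Hence $(\Lambda/\log\Lambda)^{3/4}\le(2c_1)^{3/4}N$. If $c_1$ is small enough, Theorems 3.12 and 3.7 give
$$\mathrm{IMSE}_k\ge n^{-\epsilon/2}\big\{h^{5-2k}+(nh^{2k+1})^{-1}\big\}.$$
The first term in the braces is at least $n^{-(5-2k)/6}$ when $h\ge n^{-1/6}$. The second is at least that large when $h\le n^{-1/6}$.

For the last statement, note that $\Sigma(s,M)$ contains a non-zero multiple of $x^2$. When $s>5/2$, we have $2(s-k)/(2s+1)>(5-2k)/6$. Take $\epsilon$ smaller than this gap. ∎

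Although the number of steps in (a) exceeds every power of $n$, the estimator can be computed with polynomially many exact arithmetic operations. If $l+1=2^m$, then $\sum_{j\le l}R^j=\prod_{i<m}(I+R^{2^i})$. So $O(\Lambda_n)$ matrix multiplications suffice.

## 4 Conclusion and Future Directions

Under (A1)–(A3), iterated sharpening of the Gaussian local linear fit removes its own boundary bias, and it needs no derivatives of the design density. The fitted curve and its derivatives reach the minimax integrated rates for every Hölder smoothness. For the curve and its first derivative at smoothness above $5/2$, this takes $\exp\{\Theta((\log n)^{4/3}\log\log n)\}$ steps. A few steps therefore give the gains predicted by interior expansions only away from the endpoints. Changing the sharpening coefficients cannot improve the polynomial order of the boundary bias if their absolute sum is polynomial in $n$.

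The results are asymptotic, and the constants $c_1$ and $C_0$ do not match. Finding the exact constant for each $s$ is a natural next problem. Others are the pointwise risk at the endpoints, the data-driven choice of $h$ and $l$, and the corresponding thresholds for other kernels, higher polynomial degrees and several covariates.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 3.2

Drop the subscript $0$, so that $r=\varphi/\Phi$. Put $m=t+r$. Then $v=1-rm$ is the variance of an $N(t,1)$ variable conditioned to be positive, and $0<v<1$. With $\kappa=m/v$, differentiation gives
$$r'=v-1,\qquad v'=rv(\kappa^2v-1),\qquad \kappa'=(1-v)\Big\{\frac1{v(1-v)}-\kappa^2\Big\},\qquad w'=-\kappa w .$$
At $t=0$,
$$r=\sqrt{2/\pi}=0.7978\ldots,\qquad v=1-2/\pi=0.3633\ldots,\qquad \kappa=2.1957\ldots,\qquad w=2\kappa<4.4 .$$

Since $\kappa'>0$ whenever $\kappa<2$, we have $\kappa\ge2$ throughout. Hence $w'\le-2w$. It also follows that $v'>0$ whenever $v>1/4$. So $v$ increases from $v(0)>0.36$, and $(r/v)'<0$.

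While $v\le2/3$, we have $1/\{v(1-v)\}\le4.5<\kappa(0)^2$. On this initial range, therefore, $\kappa\le\kappa(0)<2.2$. Put $y=1/v-1=r\kappa$. The definition of $q$ gives
$$1-\Phi q=\frac rv\Big(\frac\kappa2-r\Big)=y(1+y)\Big(\frac12-\frac y{\kappa^2}\Big). \tag{17}$$

*Lower bound for $q$.* If $v\ge2/3$, then $y\le1/2$ and (17) is at most $3/8$. Otherwise (17) is at most $y(1+y)(0.5-0.2066y)$. On $y\ge0$ this cubic has its maximum at $y=1.488\ldots$, where its value is below $0.714$. Thus $\Phi q\ge0.28$.

*Upper bound for $q$.* The function $\sqrt{2\pi}\,\varphi/4-\Phi(1-\Phi)$ vanishes at $0$ and at $\infty$. Its derivative is $\varphi\,(2\Phi-1-\sqrt{2\pi}\,t/4)$. The bracket is concave and vanishes at $0$, and it is first positive and then negative. So the function is non-negative, which gives $1-\Phi\le0.63r$. By (17), it remains to show that
$$\kappa/2-r\ge0.63v.$$

While $v\le0.45$, we have $(\kappa-2r)'\ge(1-v)(6-\kappa^2)>0$. On that range,
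$$\kappa/2-r\ge\kappa(0)/2-r(0)>0.29>0.63v .$$
For $v\ge0.45$, the bound $\kappa\ge2$ gives $\kappa/2-r\ge1-y/2=3/2-1/(2v)$. The function $3/2-1/(2v)-0.63v$ is concave, and it is positive at $v=0.45$ and at $v=1$. This completes the proof. ∎

### A.2 Proof of Lemma 3.10

Write $\Phi/\varphi=1/\varphi-(1-\Phi)/\varphi$. The integral of the first term is
$$\int_0^z\frac1\varphi=\pi i-2\pi i\{1-\Phi(-iz)\}.$$
Apply (1) at $-iz$ to this expression, and at $z$ to the second term. Uniformly in $0\le\arg z\le\pi/3$, as $|z|\to\infty$,
$$\int_0^z\frac\Phi\varphi=\frac{1+O(|z|^{-2})}{z\varphi(z)}-\log z-\log c_*+o(1) \tag{18}$$
for some constant $c_*\ne0$.

For a large integer $j$ and $\lambda\in\Pi$, put $\lambda_j=\lambda+2\pi ij$. The map
$$p\mapsto\lambda_j+\tfrac12\log(p/\pi)$$
is a contraction of the closed disc of radius $\log|\lambda_j|$ about $\lambda_j$. Its fixed point $p$ is analytic in $\lambda$. Set $z=\sqrt{2p}$. Then
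$$\frac1{\varphi(z)}=ze^\lambda,\qquad \frac{dz}{d\lambda}=\frac1{z-1/z},\qquad \operatorname{Re}z\operatorname{Im}z=\operatorname{Im}\lambda_j+\tfrac12\arg p .$$
As $j\to\infty$, we have $z=\sqrt{2\lambda_j}\{1+o(1)\}$ and $0<\arg z\le\pi/4+o(1)$, uniformly on $\Pi$. This proves property 1 for each large fixed $j$.

Since $|e^\lambda|\ge1$ on $\Pi$, (18) gives
$$\Psi_0(z)=c_*z\exp\{-e^\lambda(1+\epsilon_j(\lambda))\},\qquad \sup_\Pi|\epsilon_j|\to0\quad\text{as }j\to\infty.$$
This proves property 2 for large $j$. It also shows that
$$\int_{z(\partial\Pi)}\Psi_0\,dz=c_*\int_{\partial\Pi}\frac{\exp\{-e^\lambda(1+\epsilon_j(\lambda))\}}{1-z^{-2}}\,d\lambda .$$

On the two horizontal rays, $e^\lambda$ is positive, and the integrand is at most $2\exp(-e^\lambda/2)$ in modulus. So the integral converges absolutely. By dominated convergence, it tends to $c_*\int_{\partial\Pi}\exp(-e^\lambda)\,d\lambda$ as $j\to\infty$. In this limit the two rays cancel by periodicity, and the vertical side contributes $\pm2\pi ic_*\ne0$. Any sufficiently large fixed $j$ therefore has all three properties. ∎
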